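# The Worst-Case Tolerance of Dissent in a Graphical Evolutionary Game of Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Liu proposed a death–birth game in which networked agents learn a binary state by exchanging only their decisions. Under mean field approximations, its steady state agrees with the centralized detector. We determine, up to a subpolynomial factor, how many adversarially placed dissenters are needed to break this agreement in the exact dynamics. The network has $N$ agents and is regular of fixed degree $k\ge3$. The selection strength $\alpha$ is below a small constant, the initial decisions are fair guesses, and every private belief is bounded and outweighs the conformity reward. We construct networks with $\alpha N\ge\log(1/\alpha)$ on which a fraction $O(\alpha\log^2(1/\alpha))$ of the agents overrules all the others with probability $1-e^{-\Omega(\alpha N)}$. Conversely, for fixed $\varepsilon>0$ and $\alpha\ge N^{\varepsilon-1}$, the game reaches the centralized decision with probability tending to one on every connected $k$-regular network with at most $\alpha N^{1-\varepsilon}$ dissenters.

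## I. Introduction

Imitation is one of the cheapest ways for a network to pool private information. In the game of Cao and Liu [1], each agent stores one decision and repeatedly copies a neighbor, with a slight preference for the decision that her own signal supports. The size of this preference is the selection strength $\alpha$. The mean field analysis in [1] predicts that the network settles on the decision of a centralized detector. That analysis treats every neighborhood as a fresh sample of the population. It therefore leaves open how much of the prediction holds when the beliefs occupy fixed positions.

Related analyses of the exact dynamics fall into two groups. In the first, the graph is arbitrary but fixed, and $\alpha\to0$. First order expansions of fixation probabilities were derived in [2], [3], and the unequal roles of the nodes of a regular graph were studied in [4]. The closest model is the positional voter model [5], in which selected nodes are biased toward the same trait. Its first order node weights and a polynomial bound on its absorption time were obtained in [5]. First order expansions, however, do not determine the outcome when $\alpha N$ is large.

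In the second group, selection need not be weak and different nodes may favor different traits. The results mainly concern particular structures, such as properly two-colored graphs, complete graphs and one-dimensional populations [6]–[9]. The traits can then coexist for an exponentially long time [8]. For a different process, a three-state majority protocol, graphs on which an initial minority wins were given in [10]. We know of no earlier bound on the tolerance of the game in [1] that holds for all regular graphs and all placements.

In this work, we give such a bound and a nearly matching example. We assume a fixed degree $k\ge3$, small $\alpha$, fair initial guesses, and bounded beliefs that outweigh conformity.

- Theorem 1 constructs networks, with $\alpha N\ge\log(1/\alpha)$, on which $O(\alpha N\log^2(1/\alpha))$ dissenters win. Hence no fixed supermajority below 100% guarantees the centralized decision for all small $\alpha$.
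- Theorem 2 shows that at most $\alpha N^{1-\varepsilon}$ dissenters lose on every large connected $k$-regular network, provided that $\alpha\ge N^{\varepsilon-1}$. It concerns the final consensus, with no deadline.

The proofs borrow several techniques: perturbed test functions [11], the passage from Faber–Krahn and Nash inequalities to heat kernel bounds [12], and packing by exponential weights [13]. The recursive grouping in Lemma 7 is inspired by work on the contact process [14].

## II. Problem Formulation

Consider a simple connected $k$-regular graph on a set $V$ of $N$ agents. An unknown binary state has a uniform prior, and the agents receive conditionally independent signals. Agent $v$ assigns posterior probability $p_v$ to state 0. We write $\ell_v=\log\frac{1-p_v}{p_v}$.

### A. The Centralized Detector

The centralized detector decides 1 when $\bar\ell=\frac1N\sum_v\ell_v$ is positive. Let $u\ge0$ be the conformity reward of the game. Throughout, $k\ge 3$, $u$, $\ell_-$ and $\ell_+$ are fixed, and

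$$u(1-2/k)<\ell_-\le|\ell_v|\le\ell_+\qquad\text{for all }v.\tag{1}$$

We call $v$ a *dissenter* if $\ell_v<0$. If the fraction of dissenters is small enough, then $\bar\ell>u(1-2/k)$. The centralized decision is then 1, and unanimity on 1 is the only evolutionarily stable state of the mean field dynamics [1, Theorem 1].

### B. The Graphical Evolutionary Game

Let $\sigma\in\{0,1\}^V$ be the vector of decisions. Initially its entries are independent fair bits. Let $x_v$ be the fraction of the neighbors of $v$ who decide 1, and put

$$d_v=|x_v-\sigma_v|,\qquad e_v=2x_v(1-x_v)\le2d_v .$$

As in [1], agent $v$ evaluates the two decisions by the fitness values

$$\pi_1=1-\alpha+\alpha k(-\log p_v+ux_v),\qquad \pi_0=1-\alpha+\alpha k(-\log(1-p_v)+u(1-x_v)).$$

When she revises, she adopts 1 with probability

$$f_v=\frac{x_v\pi_1}{x_v\pi_1+(1-x_v)\pi_0}=x_v+\alpha b_ve_v,\qquad b_v=\frac k2\cdot\frac{\ell_v+u(2x_v-1)}{x_v\pi_1+(1-x_v)\pi_0}.\tag{2}$$

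By (1), there are constants $0<b_-\le b_+$ with the following property: if $\alpha\le1/2$ and $e_v>0$, then $b_v$ has the sign of $\ell_v$ and $b_-\le|b_v|\le b_+$. We use nothing else about the payoffs. We always assume that $\alpha\le1/2$ and $8\alpha b_+\le1$.

Each agent revises at rate one, which gives the same final outcome as the discrete time game. The process almost surely ends in one of the unanimous states $\mathbf 0$ and $\mathbf 1$.

### C. Basic Identities

Let $\nabla_vF$ be the change in a function $F(\sigma)$ when $\sigma_v$ flips, and let $\|\nabla F\|=\max_{v,\sigma}|\nabla_vF|$. The generator of the game is $\mathcal LF=\sum_vc_v\nabla_vF$, where $c_v=|f_v-\sigma_v|$. At $\alpha=0$ it becomes the voter generator $\mathcal L_0F=\sum_vd_v\nabla_vF$. By (2),

$$|c_v-d_v|\le2\alpha b_+d_v .\tag{3}$$

Let $P$ be the transition matrix of the simple random walk. Put $\Delta=P-I$, $P_t=e^{t\Delta}$ and $\mathcal E(g)=-\langle g,\Delta g\rangle$, with the unweighted inner product. Let $\Delta_2$ be the generator of two independent walks, and let $\tau(x,y)=1\{\sigma_x\ne\sigma_y\}$. Then

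$$\mathcal L_0\sigma=\Delta\sigma,\qquad \mathcal L_0\tau(x,y)=\Delta_2\tau(x,y)\ \ (x\ne y),\qquad\Delta_2\tau(v,v)=2d_v.\tag{4}$$

Put $S=\sum_v\sigma_v$ and $D=\sum_vd_v$. Since $e_v=k^{-2}\sum_{x,y\sim v}\tau(x,y)$, we obtain

$$\mathcal LS=\alpha\sum_vb_ve_v,\qquad\mathcal L_0D=2\sum_ve_v-2D,\qquad\|\nabla D\|\le2.\tag{5}$$

We also use the standard bound for connected regular graphs [15, Ch. 6]:

$$P_t(x,y)\le C(t^{-1/2}+N^{-1}).\tag{6}$$

The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line.

## III. A Network Ruled by Few Dissenters

By (5), a belief acts only when the neighbors of its holder disagree. In this section, we build a network in which nearly all disagreement occurs in a small core.

### A. The Construction

Let $m$ be a large multiple of $2k(k-1)(k-2)$, and let $r,L$ be integers with $k\le2^r\le L/10$. Take a $k$-regular graph $G_0$ on $2^{r+1}m/k$ nodes in which every set $X$ of at most half the nodes has at least $c|X|$ outgoing edges. Such graphs exist for every large even order [16]. The network has layers $V_{-r-1},\dots,V_L$.

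- $V_{-r-1}$ is the node set of $G_0$, and $V_{-r}$ is its edge set. Each edge is joined to its two endpoints.
- For $-r<j\le0$, the layer $V_j$ has $2^{-j}m$ nodes, which are joined to disjoint pairs in $V_{j-1}$. Each of $V_{-r},\dots,V_0$ is partitioned into cliques of size $k-2$.
- For $1\le j\le L$, the layer $V_j$ is a copy of the set $V_0$, and each node is joined to its copy in $V_{j-1}$. These layers share one partition into cliques of size $k-1$.
- The cliques of $V_L$ are paired, and each pair is joined by a perfect matching.

This graph is connected and $k$-regular. The *core* $A=\bigcup_{j\le0}V_j$ has at most $3\cdot2^rm$ nodes, and $mL\le N\le1.3mL$. The components of $B=V\setminus A$ are called *arms*. Each arm has $2(k-1)$ nodes per layer.

Call a function *layered* if it is constant on each layer. The operator $\Delta$ preserves layered functions. Let $\mu_j$ be the uniform distribution on $V_j$, and put $T=\sum_{j=1}^L1/j$.

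**Lemma 1.** *Every layered probability vector $\mu$ satisfies*
$$\|P_t\mu-1/N\|_\infty\le\zeta(t):=\frac{C}{m\sqrt{1+t}}\,e^{-ct/L^2}.$$

*Proof.* Each layer has at least $m$ nodes, and at least $m$ edges join consecutive layers. A nonzero layered function $g$ with sum zero changes sign. Telescoping $g|g|$ over the layers and applying Cauchy–Schwarz gives
$$\|g\|_\infty^2\le Cm^{-1}\|g\|_2\,\mathcal E(g)^{1/2}.$$

Take $g_t=P_t\mu-1/N$ and $z=\|g_t\|_2^2$. The bounds $z\le2\|g_t\|_\infty$ and $z\le N\|g_t\|_\infty^2$ yield $\mathcal E(g_t)\ge cm^2z^3$ and $\mathcal E(g_t)\ge cz/L^2$, respectively. Since $z'=-2\mathcal E(g_t)$ and $z(0)\le1/m$, the function $z$ obeys a bound of the stated form. For $v\in V_j$ we have $g_t(v)=\langle g_{t/2},P_{t/2}\mu_j-1/N\rangle$, so Cauchy–Schwarz finishes the proof. ∎

### B. Equilibrium Analysis

Write $D_B=\sum_{v\in B}d_v$. We next find a function whose drift cancels the disagreement in the arms.

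**Lemma 2.** *There is a function $\Phi$, vanishing at $\mathbf 0$ and $\mathbf 1$, such that*
$$\|\nabla\Phi\|\le CLT,\qquad\mathcal L_0\Phi\le-D_B+C\Big(\frac T{2^r}+\frac{T^2}m\Big)D.$$

*Proof.* Let $\phi(x,y)$ be the probability that independent walks from $x$ and $y$ meet before either visits $A$. It vanishes unless $x,y$ lie in the same arm. We claim that $\phi(x,y)\le C/j$ for $x\in V_1$ and $y\in V_j$.

Assume $j\ge4$ and put $h=\lfloor j/2\rfloor$. In the arms, a layer index moves up and down at rate $1/k$ each, with no upward move from $L$. The index of the first walk leaves $(0,h)$ after mean time at most $kh/2$, and it does so at $h$ with probability $1/h$. If $J$ is the index of the second walk, then $(j-J)_+^2$ has drift at most $2/k$. So $J$ reaches $h$ before that exit with probability at most $h/(j-h)^2\le1/h$. A meeting requires one of these two events, which proves the claim.

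Put $\Phi_1=\sum_{x,y}\phi(x,y)\tau(x,y)$, so that $\|\nabla\Phi_1\|\le CL$. The function $\phi$ is harmonic off the diagonal of $B\times B$. By (4) and the symmetry of $\Delta_2$,
$$\mathcal L_0\Phi_1=-2D_B+\frac2k\sum_{x\in V_0}\sum_{y\in B}\phi(x^+,y)\tau(x,y),$$
where $x^+$ is the neighbor of $x$ in $V_1$. Define
$$\xi=2\sigma-1,\qquad\mu=\mu_{-r-1},\qquad\bar\mu=\frac{\mu_0}2+\frac1{2T}\sum_{j=1}^L\frac{\mu_j}j.$$
Apply the claim, and average the inequality $\tau(x,y)\le\tau(x,z)+\tau(z,y)$ over $z\sim\mu$. This gives, for a constant $C_1$,

$$\mathcal L_0\Phi_1\le-2D_B+C_1mT\big(1-\langle\mu,\xi\rangle\langle\bar\mu,\xi\rangle\big).\tag{7}$$

Now put $g_t=P_t\mu$, $h_t=P_t(\mu-\bar\mu)$ and
$$\Phi_2=\int_0^\infty\langle g_t,\xi\rangle\langle h_t,\xi\rangle\,dt .$$
Lemma 1 gives $\|g_t\|_\infty\le\zeta+1/N$, $\|h_t\|_\infty\le2\zeta$ and $\|h_t\|_1\le2\min(1,N\zeta)$. Moreover, $\int\zeta\le CL/m$ and $\int\zeta^2\le CT/m^2$. Hence $\|\nabla\Phi_2\|\le CL/m$. By the product rule,
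$$\begin{aligned}\mathcal L_0\Phi_2&=\int_0^\infty\frac d{dt}\big[\langle g_t,\xi\rangle\langle h_t,\xi\rangle\big]dt+4\sum_vd_v\int_0^\infty g_t(v)h_t(v)\,dt\\&\le-\langle\mu,\xi\rangle\langle\mu-\bar\mu,\xi\rangle+CTm^{-2}D.\end{aligned}$$

Let $\Phi=\frac12(\Phi_1+C_1mT\Phi_2)$. Together with (7), this yields
$$\mathcal L_0\Phi\le-D_B+CmT\big(1-\langle\mu,\xi\rangle^2\big)+CT^2m^{-1}D.$$
Every disagreeing edge of $G_0$ contains a disagreeing edge of the network. The expansion of $G_0$ therefore gives $1-\langle\mu,\xi\rangle^2\le CD/(2^rm)$. ∎

**Theorem 1.** *Assume (1). There are constants $\alpha_0,c,C>0$ such that the following holds whenever $0<\alpha\le\alpha_0$ and $n\ge\alpha^{-1}\log(1/\alpha)$. Some connected $k$-regular network with $N\in[n,2n]$ agents has a set $A$ with these properties:*

*(i) $|A|\le C\alpha N\log^2(1/\alpha)$.*

*(ii) If $A$ is the set of dissenters, the game started from fair guesses ends at $\mathbf 0$ with probability at least $1-e^{-c\alpha N}$. The expected consensus time is at most $CN/\alpha$.*

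*Proof.* (i) Let $K$ be a large constant, and choose $\alpha_0$ small in terms of $K$. Put $L=\lfloor1/(K\alpha\log(1/\alpha))\rfloor$. Take the least allowed $r$ and $m$ with $2^r\ge K\log(1/\alpha)$ and $m\ge n/L$. Then $N\in[n,2n]$ and $|A|\le3\cdot2^rN/L$, which proves (i). Also, each of $T/2^r$, $T^2/m$ and $\alpha LT$ is at most $1/K$.

(ii) By (5), $\mathcal LS\le-\alpha b_-\sum_ve_v+4\alpha b_+D_B$. Define
$$X=S+\alpha\big(\tfrac12b_-D+4b_+\Phi\big).$$
For large $K$, equations (3), (5) and Lemma 2 give
$$\|\nabla(X-S)\|\le\tfrac14,\qquad\mathcal LX\le-\tfrac12\alpha b_-D.$$

The jumps of $X$ have size at most 2 and total rate at most $2D$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $e^{\beta X}$ is a supermartingale for $\beta=\alpha b_-/16$. Now $X(\mathbf 1)=N$ and $X\le S+N/4$, so
$$\Pr(\text{end at }\mathbf 1)\le e^{-3\beta N/4}\,\mathbb Ee^{\beta S(0)}\le e^{-\beta N/4+\beta^2N/8}\le e^{-\beta N/8}.$$
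The time bound follows from $0\le X\le2N$ and the fact that $D\ge2/k$ before consensus. ∎

**Remark 1.** All agents in Theorem 1 may hold equally strong beliefs, and all follow the same rule. Decreasing $\alpha$ makes the first order expansion in [1] more accurate, but it also lets a smaller fraction of the agents dictate the outcome.

## IV. A Lower Bound for All Regular Networks

In this section, we show that substantially fewer dissenters cannot win. Since the two decisions may coexist for a very long time, we compare the rates of two rare events. We find many *refuges* that preserve decision 1 and refill one another. We then show that reaching $\mathbf 1$ is much easier than depleting all the refuges.

Fix $\varepsilon\in(0,1)$. Put $\gamma=\varepsilon/16$ and $R=N^\gamma$, and assume that $R^{16}/N\le\alpha\le\alpha_0$. The constant $\alpha_0$ does not depend on $\varepsilon$. Other constants may, and $N$ is large. Let $A$ be a nonempty set containing all dissenters, with
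$$a:=|A|\le\alpha N/R^{16}.$$

### A. A Monotone Comparison

Replace $b_v$ by $-b_+$ on $A$ and by $b_-$ elsewhere. This does not increase $f_v$, and it makes $f_v$ increasing in $x_v$.

Give each agent two independent rate one Poisson processes, of *up marks* and *down marks*. Each mark has an independent uniform label in $[0,1]$. An up mark sets $\sigma_v=1$ if its label is at most $f_v$. A down mark sets $\sigma_v=0$ if its label exceeds $f_v$. We call each mark a *step*.

With the same marks, the original process dominates the modified one, so we study only the latter. It is increasing in the initial state and in the up marks, and decreasing in the down marks. By the Harris–FKG inequality for Poisson processes [17, Theorem 20.4], events that are increasing in the up marks and decreasing in the down marks are positively correlated.

Let $\chi=1-4\alpha b_+1_A$, and define the symmetric matrix $W(x,y)=\chi_xP(x,y)\chi_y$. Since $e_v\le2x_v$,

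$$f_v-(W\sigma)_v\ge\alpha b_-e_v,\qquad\text{and hence}\qquad\mathbb E\,\sigma(t)\ge e^{-t(I-W)}\sigma(0)\tag{8}$$

from any given initial state. Equations (3) and (5) also give

$$\mathcal L\big(S-\tfrac12\alpha b_-D\big)\ge\tfrac12\alpha b_-D-\alpha b_+a.\tag{9}$$

### B. Refuges

For a potential $q:V\to[0,\infty)$, put $\mathcal E_q(g)=\langle g,(I-W+q)g\rangle$. For $|g|\le1$ we have

$$\mathcal E_q(g)\le\mathcal E(g)+C\alpha a+\langle q,g^2\rangle.\tag{10}$$

Let $\lambda_q(U)$ be the minimum of $\mathcal E_q(g)/\|g\|_2^2$ over nonzero $g$ supported on $U$. Put $\lambda_0=\alpha^2R^{-4}$, so that $\lambda_0\ge N^{-2}$. Call $q$ *admissible* if $q\ge\lambda_0$ and $\lambda_q(V)\le3\lambda_0$.

A *refuge* consists of an admissible $q$ and a set $U$ that minimizes $\lambda_q(U)|U|^\gamma$ among the nonempty subsets of $\{q\le1\}$. Write $s=|U|$ and $\lambda=\lambda_q(U)$. By minimality, $U$ is connected and

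$$\lambda_q(U')\ge\lambda\,(s/|U'|)^\gamma\qquad\text{for }\emptyset\ne U'\subseteq U.\tag{11}$$

Let $\psi$ be the positive eigenfunction on $U$, extended by zero and normalized to have maximum 1. Choose a *center* $o$ with $\psi_o=1$. Let $K_t$ be the semigroup generated by the restriction of $-(I-W+q)$ to $U$. Entrywise, $K_t\le e^{-t(I-W)}\le P_t$.

**Lemma 3.** *Every admissible potential has a refuge, and every refuge satisfies the following.*

*(i) $\lambda_0\le\lambda\le24R\lambda_0\le(\alpha/R)^2$, $s\ge cR/\alpha$, and $\langle q,\psi\rangle\le\lambda s$. Also, $\psi_y\le8k\psi_x$ whenever $x\in U$ and $y\sim x$.*

*(ii) $K_t(x,y)\le Cs^{-1}(\lambda t)^{-1/\gamma}$, and $\|\psi\|_1\ge\|\psi\|_2^2\ge cs$.*

*(iii) All other eigenvalues on $U$ are at least $2^\gamma\lambda$.*

*(iv) Every $X\subseteq U$ satisfies $|X|\le C\sqrt{s\langle\psi,1_X\rangle}$.*

*Proof.* (i) Let $g$ attain $\lambda_q(V)$, and put $g'=g1_{\{q>1\}}$. Since $\|g'\|_2^2\le\langle q,g'^2\rangle$ and $0\le I-W\le2$ as operators, we have $\mathcal E_q(g-g')\le4\mathcal E_q(g)$ and $\|g-g'\|_2^2\ge\|g\|_2^2/2$. Thus $\{q\le1\}$ is nonempty and has eigenvalue at most $24\lambda_0$. Minimality gives $\lambda\le24R\lambda_0$.

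If $U=V$, then $s=N\ge R/\alpha$. Otherwise $\psi$ drops from 1 to 0 along a path of at most $s$ edges. Hence $\lambda s\ge\mathcal E_q(\psi)\ge c/s$, and the bound on $s$ follows.

The remaining claims follow from the equation $W\psi=(1+q-\lambda)\psi$ on $U$. Summing it gives $\langle q,\psi\rangle\le\lambda s$. The neighbor bound follows from $q\le1$ and from $W\ge1/(4k)$ on edges.

(ii) Put $g=K_t(x,\cdot)$ and $z=\|g\|_2^2$, and note that $\|g\|_1\le1$. The function $(g-z/4)_+$ has squared norm at least $z/2$, support of size at most $4/z$, and energy at most $\mathcal E_q(g)$. By (11),
$$z'=-2\mathcal E_q(g)\le-\lambda(sz/4)^\gamma z.$$
Thus $z\le4s^{-1}(\gamma\lambda t)^{-1/\gamma}$, and Cauchy–Schwarz bounds $K_{2t}$. Finally, $e^{-1}=K_{1/\lambda}\psi(o)\le C\|\psi\|_1/s$, and $\|\psi\|_2^2\ge\|\psi\|_1^2/s$.

(iii) An eigenfunction orthogonal to $\psi$ changes sign. Its positive and negative parts both have Rayleigh quotient at most its eigenvalue. One of them has support of size at most $s/2$, so (11) applies.

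(iv) For small $\delta>0$, apply (11) to the test function $(\psi-\delta)_+$. Its squared norm is at least $(1-C\delta)\|\psi\|_2^2$, so $|\{\psi>\delta\}|\ge(1-C\delta)s$. Hence $|X|\le C\delta s+\langle\psi,1_X\rangle/\delta$, and after enlarging $C$ this holds for all $\delta>0$. Optimize over $\delta$. ∎

The next lemma assigns to each refuge a *score* that tends to grow whenever it is low.

**Lemma 4.** *There are a constant $\theta>0$ and a number $\kappa=c\alpha\le1$ with the following property. Each refuge has a function $Y(\sigma)$ with $Y(\mathbf 0)=0$ that increases by an amount in $[\psi_v/4,\,2\psi_v]$ when $\sigma_v$ changes from 0 to 1. Moreover,*

$$\sum_vc_v\big(\nabla_vY-\kappa|\nabla_vY|\big)\ge\lambda Y/2\qquad\text{whenever }Y\le3\theta s.\tag{12}$$

*Proof.* Put $\eta=\sigma1_U$ and $\omega=16\lambda$, and define
$$Q=\int_0^\infty e^{-\omega t}\langle\psi,(K_t\eta)^2\rangle\,dt,\qquad\Psi=\langle\psi,d(\eta)\rangle,\qquad Y=\langle\psi,\eta\rangle-\frac\omega4Q-c_1\alpha\Psi,$$
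where $c_1$ is a small constant. We have $0\le K_t\eta\le1$ and $K_t\psi\le\psi$. So raising $\sigma_v$ increases $\omega Q$ by an amount in $[0,2\psi_v]$. By Lemma 3(i), $|\nabla_v\Psi|\le(8k+1)\psi_v$. This proves the claim on increments.

Changing decisions outside $U$ from 0 to 1 raises the upward rates in $U$ and lowers the downward rates. It therefore suffices to prove (12) at $\sigma=\eta$. By (8), on $U$ we have
$$\mathcal L\eta=-(I-W+q)\eta+z,\qquad z\ge\alpha b_-e\ge0.$$
Thus $\mathcal L\langle\psi,\eta\rangle=-\lambda\langle\psi,\eta\rangle+\langle\psi,z\rangle$.

Apply the product rule to $Q$ and integrate by parts in $t$, using $\eta^2=\eta$. This gives
$$\mathcal LQ\le\omega Q-\langle\psi,\eta\rangle+\frac2\omega\langle\psi,z\rangle+\sum_{v\in U}c_v\int_0^\infty e^{-\omega t}\sum_y\psi_yK_t(y,v)^2\,dt.$$
By (6), the last integral is at most
$$C\psi_v\big(\omega^{-1/2}+(\omega N)^{-1}\big)\le C\psi_v\,\alpha/(\omega R).$$

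Suppose that $Y\le3\theta s$, so that $\langle\psi,\eta\rangle\le12\theta s$. For $t\ge1/(4\omega)$, Lemma 3(ii) and (iv) give $\|K_t\eta\|_\infty\le C\sqrt\theta$. This is at most $1/4$ for small $\theta$. Splitting the integral defining $Q$ at $1/(4\omega)$ gives $\omega Q\le\frac12\langle\psi,\eta\rangle$. Consequently,

$$\mathcal L\Big(\langle\psi,\eta\rangle-\frac\omega4Q\Big)\ge\lambda\langle\psi,\eta\rangle+\frac{\alpha b_-}2\langle\psi,e\rangle-\frac{C\alpha}R\langle\psi,d\rangle.\tag{13}$$

It remains to compare $e$ with $d$. Under $\mathcal L_0$, revisions of $v\in U$ contribute $e_v-d_v$ to the drift of $d_v(\eta)$. Revisions of a neighbor $x\in U$ contribute at most $k^{-2}\sum_{y\sim x}\tau(v,y)$. Multiply by $\psi_v$, sum, and use Lemma 3(i) and (3). For small $\alpha_0$, this gives
$$\mathcal L\Psi\le(8k+1)\langle\psi,e\rangle-\tfrac12\langle\psi,d\rangle.$$
Together with (13), we obtain $\mathcal LY\ge\lambda\langle\psi,\eta\rangle+c\alpha\langle\psi,d\rangle$. Now (12) follows from $Y\le2\langle\psi,\eta\rangle$ and $\sum_vc_v|\nabla_vY|\le4\langle\psi,d\rangle$. ∎

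By Lemma 3(ii), we may decrease $\theta$ so that also $\|\psi\|_1\ge16\theta s$. We use the following terms.

- A refuge is *full* if $Y\ge\theta s$, and *depleted* if $Y<\theta s/2$.
- A family of refuges is full, or depleted, if all its members are.
- A refuge *falls from step $j$* if, starting at that step, its score drops by at least $\theta s/2$ before it takes any value above $3\theta s$.

**Lemma 5.** *Suppose that finitely many refuges satisfy $\sum_i\psi_i\le H$ pointwise. For any initial state and any fixed steps $j_i$,*
$$\Pr(\text{each refuge }i\text{ falls from }j_i)\le\exp\Big(-\frac{\kappa\theta}{4H}\sum_is_i\Big).$$

*Proof.* Let refuge $i$ be active from step $j_i$ until its score has dropped by $\theta s_i/2$ or exceeds $3\theta s_i$. Let $Z$ be the accumulated sum of the increments of the active scores. Its jumps have size at most $2H$.

Inequality (12) is preserved under summation, and $e^{-z}-1\le-z+\kappa|z|$ for $|z|\le\kappa$. Hence $e^{-\kappa Z/(2H)}$ is a supermartingale. On the stated event, $Z$ reaches $-\theta\sum_is_i/2$ or less. Apply the maximal inequality. ∎

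In particular, since $\kappa s\ge cR$, each fixed refuge satisfies

$$\Pr(\text{a fall starts during }[0,t])\le(2Nt+1)e^{-cR}.\tag{14}$$

A passage of the score from at least $2\theta s$ to below $\theta s$ contains a fall. So does a passage from at least $\theta s$ to below $\theta s/2$. In each case, the fall starts at the last step at or above the upper level.

### C. Refilling Refuges

Call $x$ and $y$ *linked* if $e^{-t(I-W)}(x,y)\ge N^{-5}$ for some $t\le N^3$. Neighbors are linked.

Each node $x$ is also linked to some node of $A$. Indeed, the discrete walk from $x$ hits $A$ in mean time at most $kN^2$, by the commute time identity [15]. So for some $j\le2kN^2$ and $y\in A$, it first hits $A$ at time $j$ and at node $y$ with probability at least $cN^{-3}$. It follows that $e^{-j(I-W)}(x,y)\ge cN^{-4}$.

Assign each node to such a $y$, and each node of $A$ to itself. This partitions $V$ into $a$ *cells*. The adjacency graph of the cells is connected. Fix a closed walk in it, the *tour*, that visits all cells in fewer than $2a$ moves.

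**Lemma 6.** *Let $\mathcal F$ be a family of between 1 and $2N$ refuges whose centers lie in the cells of a stretch of $l$ moves of the tour. Suppose that $\mathcal F$ is not depleted, or that some agent in these cells decides 1. Then $\mathcal F$ is full at time $2N^5$ with probability at least $N^{-C(l+|\mathcal F|)}$.*

*Proof.* First suppose that a refuge is not depleted. Then $\langle\psi,\sigma\rangle\ge\theta s/4$. By (8) and Lemma 3(iii),
$$\mathbb E\,\sigma_o(t)\ge\tfrac\theta4e^{-\lambda t}-\sqrt N\,e^{-2^\gamma\lambda t}.$$
This is at least $N^{-C}$ at a suitable time $t=O(\lambda^{-1}\log N)$, which is at most $N^3$. So in both cases we obtain a 1 in one of the cells.

Next, start the process from a single 1 at the center of a refuge, so that $Y\ge1/4$. Stop when $Y\le1/8$ or $Y\ge2\theta s$. Until then, $Y$ has drift at least $\lambda/16$, and always $Y\le2N$. Hence the upper exit has probability at least $1/(16N)$, and the mean exit time is at most $32N^3$. By Markov's inequality and (14), the refuge is full at any given time in $[N^5,2N^5]$ with probability at least $1/(20N)$.

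Finally, a chain of $O(l+|\mathcal F|)$ links leads from the first 1 through all the centers. Schedule these links consecutively, which ends before time $N^5$. For each link, require that a single 1 at its beginning produces a 1 at its end at the scheduled time. By (8), this has probability at least $N^{-5}$. For each refuge, require that a single 1 at its center at the scheduled time makes it full at time $2N^5$.

By monotonicity, these events together imply that $\mathcal F$ is full. The Harris–FKG inequality bounds their joint probability from below by the product of their probabilities. ∎

### D. Equilibrium Analysis

Put $T_*=\lceil\exp(\alpha N/R^2)\rceil$.

**Lemma 7.** *From fair guesses, the process reaches $\mathbf 0$ within $T_*$ steps with probability at most $e^{-cR}$.*

*Proof.* We first choose refuges with little overlap. Start with the function $w=0$. While $\sum_ve^{w_v}\le2N$, the potential $q=\lambda_0e^w$ is admissible, by (10) with $g=1$. Take a refuge for it and add its eigenfunction to $w$.

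By Lemma 3(i), this increases $\sum_ve^{w_v}$ by at least 1 and at most $2\langle e^w,\psi\rangle\le48Rs$. We therefore obtain $M\le N+1$ refuges with

$$\sum_i\psi_i\le2\log N,\qquad\alpha\sum_is_i\ge c\max(\alpha N/R,\ RM).\tag{15}$$

By Hoeffding's inequality, they are all full initially, except with probability $e^{-cR}$.

Order the refuges by the first visit of the tour to the cell of their center. Make them the leaves of a balanced binary tree. Each tree node $\mathcal F$ is a family of consecutive refuges, spanning some number $l_{\mathcal F}$ of moves of the tour. On each level of the tree,
$$\sum_{\mathcal F}(l_{\mathcal F}+|\mathcal F|)\le2a+M.$$

A *collapse* of $\mathcal F$ is an interval of steps such that $\mathcal F$ is full at its beginning, depleted at its end, and neither in between. By Lemma 6 and a Poisson tail bound, a family that is not depleted becomes full within $N^7$ steps with probability at least $\rho_{\mathcal F}=N^{-C(l_{\mathcal F}+|\mathcal F|)}$.

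Put $t_{\mathcal F}=N^9/\rho_{\mathcal F}$. A collapse longer than $t_{\mathcal F}$ begins at a given step with probability at most $e^{-N^2/2}$. So, except with probability $e^{-N}$, no tree node has such a long collapse within $T_*$ steps.

If the process reaches $\mathbf 0$ from a state where the root is full, then the root collapses. A collapse of any internal node contains a collapse of each child, and a collapse of a leaf is a fall. When there are no long collapses, the starting steps of these nested collapses can be chosen in at most
$$(T_*+1)\prod_{\mathcal F}(t_{\mathcal F}+1)^2\le T_*\exp\big(C(a+M)\log^2N\big)$$
ways. By Lemma 5, the falls prescribed by each choice have probability at most $\exp(-c\alpha\sum_is_i/\log N)$. By (15) and $a\le\alpha N/R^{16}$, the union bound is at most $e^{-R}$. ∎

**Lemma 8.** *From every state other than $\mathbf 0$, the process reaches $\mathbf 1$ within time $N^C$ with probability at least $\exp(-C\alpha N/R^3)$.*

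*Proof.* The argument has three stages.

*Stage 1: maintaining the refuges.* In each cell that contains the center of some refuge, choose one such refuge as its *keeper*. By Lemma 6, all keepers are full at time $2N^5$ with probability at least $N^{-Ca}$.

Restart time from such a state. Let $T_1$ be a sufficiently large fixed power of $N$. Let $\nu$ denote the law of the state at a uniform time in $[T_1,2T_1]$, and also expectation under this law.

Fix any refuge. By (14), the keeper of its cell is never depleted before $T_1$, except with probability $e^{-cR}$. While the keeper is not depleted, each window of length $2N^5$ fills the fixed refuge with conditional probability at least $N^{-C}$, by Lemma 6. Applying (14) once more gives

$$\nu(\text{the refuge is depleted})\le e^{-cR}\qquad\text{for every refuge.}\tag{16}$$

*Stage 2: few agents decide 0.* By Dynkin's formula, every function $F$ satisfies $|\nu(\mathcal LF)|\le2\|F\|_\infty/T_1$. Thus (9) gives $\nu(D)\le Ca$.

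Let $H_t=\langle\sigma,(I-P_t)\sigma\rangle$. Then $\|\nabla H_t\|\le1$ and
$$\mathcal L_0H_t=2\frac{dH_t}{dt}-\sum_vd_vP_t(v,v).$$
Put $t_0=\alpha^{-2}$. By (3) and (6), $\mathcal L\int_0^{t_0}H_t\,dt\ge2H_{t_0}-CD/\alpha$. Hence the function $h(x)=\sum_yP_{t_0}(x,y)\,\nu(\sigma_x\ne\sigma_y)$ satisfies

$$\sum_xh(x)=2\nu(H_{t_0})\le Ca/\alpha.\tag{17}$$

Let $\rho(x)=\nu(\sigma_x=0)$ and $\delta=R^{-3}$. We claim that $\sum_x\rho(x)\le2\delta N$. Suppose not, and put $g_0=(\rho-\delta)_+$ and $g=P_{t_0}g_0$. Then $\sum_xg(x)\ge\delta N$, so $\|g\|_2^2\ge\delta^2N$.

We have $(g_0(x)-g_0(y))^2\le\nu(\sigma_x\ne\sigma_y)$. The spectral theorem and (17) therefore give
$$\max\big(\|g-g_0\|_2^2,\ t_0\,\mathcal E(g)\big)\le\langle g_0,(I-P_{t_0})g_0\rangle\le Ca/\alpha.$$
Consider the potential
$$q=\lambda_0+\alpha^2R^4\big(1_{\{\rho\le\delta\}}+h\big).$$
Since $g_0$ vanishes on $\{\rho\le\delta\}$, inequality (10) shows that
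$$\lambda_q(V)\le\lambda_0+\frac{CR^4\alpha a}{\delta^2N}\le\lambda_0+C\alpha^2R^{-6}\le3\lambda_0.$$
So $q$ has a refuge. This refuge depends only on the law $\nu$, so (16) applies to it. Lemma 3(i) gives

$$\langle\psi,1_{\{\rho\le\delta\}}+h\rangle\le\lambda t_0sR^{-4},\qquad\lambda t_0\le1.\tag{18}$$

Let $\bar\sigma=\langle\psi^2,\sigma\rangle/\|\psi\|_2^2$. The function $\varphi=\psi(\sigma-\bar\sigma)$ is orthogonal to $\psi$ and has squared norm $\bar\sigma(1-\bar\sigma)\|\psi\|_2^2$. By Lemma 3(iii),
$$c\lambda t_0\|\varphi\|_2^2\le\langle\varphi,(I-e^{\lambda t_0}K_{t_0})\varphi\rangle=\frac{e^{\lambda t_0}}2\sum_{x,y}\psi_xK_{t_0}(x,y)\psi_y\,\tau(x,y).$$
The right side has mean at most $C\langle\psi,h\rangle$. Thus (18) gives $\nu(\bar\sigma(1-\bar\sigma))\le CR^{-4}$.

When the refuge is not depleted, Cauchy–Schwarz gives $\bar\sigma\ge\theta^2/16$. By (16), it follows that $\nu(1-\bar\sigma)\le CR^{-4}$. On the other hand, (18) implies
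$$\nu(1-\bar\sigma)=\langle\psi^2,\rho\rangle/\|\psi\|_2^2\ge\delta/2=R^{-3}/2.$$
This contradiction proves the claim. So at some time in $[T_1,2T_1]$, at most $4\delta N$ agents decide 0 with probability at least $1/2$.

*Stage 3: removing the remaining zeros.* Restart from such a state. Let $\Pr'$ be the law of the process with $b_v=b_-$ everywhere. For this process, (9) holds with $a=0$. The function on the left side of (9) starts at $N-8\delta N$ or more, and it ends at 0 or $N$. Optional stopping gives
$${\Pr}'(\text{end at }\mathbf 1)\ge1-8\delta,\qquad\mathbb E'\int_0^\infty D\,dt\le C\delta N/\alpha.$$
In particular, the event $G$ that $\mathbf 1$ is reached by time $N^3$ has $\Pr'(G)\ge1/2$.

By Girsanov's formula and (3), the relative entropy of $\Pr'$ with respect to $\Pr$ up to that time is at most
$$\mathbb E'\int_0^\infty\sum_{v:\,d_v>0}\frac{(c_v'-c_v)^2}{c_v}\,dt\le C\alpha^2\,\mathbb E'\int_0^\infty D\,dt\le C\alpha\delta N.$$
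By data processing, this entropy is at least $\Pr'(G)\log(1/\Pr(G))-\log2$. Hence $\Pr(G)\ge\frac14e^{-C\alpha\delta N}$.

Multiply the probabilities of the three stages, and use $a\log N\le\alpha N/R^3$. ∎

**Theorem 2.** *Assume (1). There is a constant $\alpha_0>0$ such that the following holds for every $\varepsilon\in(0,1)$, all sufficiently large $N$, and all $\alpha\in[N^{\varepsilon-1},\alpha_0]$. On every connected $k$-regular network with $N$ agents, and for every placement of at most $\alpha N^{1-\varepsilon}$ dissenters, the game started from fair guesses ends at the centralized decision $\mathbf 1$ with probability at least $1-\exp(-N^{\varepsilon/20})$.*

*Proof.* By Lemma 8 and a Poisson tail bound, each block of $N^C$ steps leads from any nonzero state to $\mathbf 1$ with probability at least $\exp(-C\alpha N/R^3)$. Since $\alpha N\ge R^{16}$, the first $T_*$ steps contain at least $\exp(\alpha N/(2R^2))$ such blocks. So consensus is reached within $T_*$ steps, except with probability $e^{-R}$.

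By Lemma 7, the state $\mathbf 0$ is reached within these steps with probability at most $e^{-cR}$. The original game dominates the modified one, and $R=N^{\varepsilon/16}$, so the theorem follows. ∎

**Remark 2.** Let $\alpha=n^{-\beta}$, with $\beta\in(0,1)$ fixed. Consider all connected $k$-regular networks with between $n$ and $2n$ agents whose beliefs satisfy (1). By Theorems 1 and 2, the smallest set of dissenters that wins with probability at least $1/2$ on one of these networks has size $n^{1-\beta+o(1)}$.

Both theorems use only the form (2) and the stated bounds on $b_v$. So no change of payoffs that preserves those properties can improve this exponent.

## V. Conclusion

We have measured how far the mean field guarantee of [1] extends to the exact game, for fixed degree, small $\alpha$, fair initial guesses, and bounded beliefs that outweigh conformity. When $\alpha\ge N^{\varepsilon-1}$, the worst-case number of dissenters that the game tolerates is $\alpha N^{1+o(1)}$. The centralized detector tolerates a constant fraction of dissenters regardless of $\alpha$.

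The results are asymptotic, and the constants have not been optimized. For fixed $\alpha$, Theorem 2 covers $N^{1-\varepsilon}$ dissenters for every $\varepsilon>0$, but it does not cover a positive fraction. Whether a fraction $\alpha/\mathrm{polylog}(1/\alpha)$ is always tolerated remains open.
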